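# Estimating the Accuracy-Fairness Pareto Frontier with Quadratically Less Data than It Takes to Reach It

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy-fairness Pareto frontier (FairFrontier) depends on an unknown distribution, and it is usually estimated by first learning a near-optimal predictor. We show that this step can be skipped, with a quadratic saving in the dimension. Suppose the features of each group and class are Gaussian in $\mathbb R^d$, with arbitrary unknown means and covariances, and $n$ examples of each are observed. We prove three results. (1) The whole equalized-odds frontier can be estimated with error $\tilde O(\sqrt{d/n})$, which is optimal up to one logarithm. (2) For attribute-blind classifiers, $\sqrt{d/n}$ is also the level of unfairness below which a sharp decline in accuracy becomes undetectable. (3) Learning a classifier on the frontier has error of order $d/\sqrt n$. Hence about $d$ examples can establish that a fairer and more accurate classifier exists, although about $d^2$ are needed to produce one. As a special case, estimating the total variation distance between two unknown Gaussians to within $\varepsilon$ takes $\tilde\Theta(d/\varepsilon^2)$ samples.

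## 1 Introduction

When a deployed classifier treats groups unequally, it matters whether the disparity is forced by the data or could have been avoided. Disparate impact law poses this as the question of whether a less discriminatory alternative exists (Black et al., 2024). The answer is recorded by the FairFrontier, the best achievable accuracy at each level of unfairness.

Tang et al. (2023) study the shape of this curve under equalized odds, and their main examples use Gaussian features. They separate an ideal setting, where the classifier can recover the sensitive attribute, from a practical setting, where it cannot and accuracy may decline sharply. They assume that the distribution is known and leave working from data to future research.

The usual remedy is to fit the best possible models and plot their performance. This cannot distinguish a real trade-off from a shortage of data. We therefore ask: *Can the FairFrontier be measured from a sample that is far too small to learn any classifier near it?*

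For unrestricted distributions on $N$ points the answer is essentially no. Even the Bayes accuracy takes $\Omega(N/\log N)$ samples to estimate (Valiant and Valiant, 2011), while $O(N)$ suffice to learn. For Gaussian features the answer is yes, with no assumption on sparsity, conditioning, separation or margins. Our contributions are the following.

- **Estimating FairFrontier in an Ideal Setting.** We estimate the law of the Bayes posterior without learning the posterior. This gives the entire curve with uniform error $\tilde O(\sqrt{d/n})$, and a lower bound matches it up to a factor of $\log n$.
- **Estimating FairFrontier in a Practical Setting.** The same rate holds for the graph of the attribute-blind frontier, with polynomial dependence on the number of groups. A sharp decline can be detected above the scale $\sqrt{d/n}$, up to the logarithm, and cannot be detected below it.
- **Beyond Estimation: Reaching FairFrontier.** Deciding whether a given classifier can be improved by $\varepsilon$ in both objectives takes $\tilde\Theta(d/\varepsilon^2)$ examples. Getting within $\varepsilon$ of the frontier takes $\Theta(d^2/\varepsilon^2)$.

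## 2 Preliminary

**Notation.** Let $Y\in\{0,1\}$ be the label, $A$ a sensitive attribute with $k\ge2$ values, and $X\in\mathbb R^d$ the features. A *cell* is a pair $(a,y)$. We assume
$$X\mid A=a,Y=y\ \sim\ N(\mu_{ay},\Sigma_{ay}),$$
with arbitrary unknown means and positive definite covariances. We observe $n\ge2$ independent examples from each cell. The letters $C$ and $c$ denote positive absolute constants, and $\Phi$ and $\phi$ are the standard normal distribution function and density.

A classifier $f$ gives the probability of predicting $1$. It is any measurable function of $(X,A)$ in the *ideal* setting, and of $X$ alone in the *practical* setting. Its rate vector is $z_{ay}=\mathbb E[f\mid A=a,Y=y]$. The achievable rate vectors form a compact convex set $\mathcal R$.

**Fairness Metric.** We use the equalized-odds unfairness of Tang et al., maximized over pairs of groups:
$$F_U(z)=\max_{a,a'}\ \tfrac12|z_{a1}-z_{a'1}|+\tfrac12|z_{a0}-z_{a'0}|.$$

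**Accuracy Metric.** For given weights $w_{ay}\ge0$ that sum to one, such as the cell probabilities,
$$Acc(z)=\sum_a\big(w_{a1}z_{a1}+w_{a0}(1-z_{a0})\big).$$

**FairFrontier.** For $\alpha\ge0$, let
$$\mathrm{FF}(\alpha)=\max\{Acc(z):z\in\mathcal R,\ F_U(z)\le\alpha\}.$$
Since all randomized classifiers are allowed, this curve is concave and continuous. A sharp decline therefore means a steep stretch near $\alpha=0$.

**Rates.** Our upper and lower bounds are expressed through
$$\varepsilon_n=k^C\sqrt{d/n}\,\log n,\qquad r_n=\min\{1,\sqrt{d/n}\}.$$
All lower bounds use two groups, weights $1/4$, and $d\ge4$. We call a task *impossible* if every procedure fails at it with probability at least $0.4$ on some Gaussian model.

## 3 Estimating FairFrontier in an Ideal Setting

We first state the result on which both settings rest. Complete proofs are in the Appendix.

Given distributions $P_j$ with densities $p_j$, let $\pi(x)=\big(p_j(x)/\sum_l p_l(x)\big)_j$ be the posterior under a uniform prior. Let $\nu_j$ be the law of $\pi(X)$ when $X\sim P_j$. These laws determine what is achievable in every decision problem about $j$ (Blackwell, 1951). We compare them in the Wasserstein distance $W_1$ for the $\ell_1$ norm.

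**Theorem 1.** *Let $K\ge2$. Given $n$ samples from each of at most $K$ unknown nondegenerate Gaussians on $\mathbb R^d$, one can construct distributions $\hat\nu_j$ such that, with probability at least $1-1/(20K)$,*
$$\max_j W_1(\hat\nu_j,\nu_j)\le K^C\sqrt{d/n}\,\log n .$$

The difficulty is that the sample locates each covariance to within $\sqrt{d/n}$ only in operator norm. Total variation is governed by the Frobenius norm, in which the error is $d/\sqrt n$. We overcome this with a stability property of quadratic forms.

For a tuple $Q=(Q_j)$ of symmetric matrices, write $Q_u=\sum_ju_jQ_j$, and let $\mathrm{Gr}(Q)$ be the matrix with entries $\operatorname{tr}(Q_jQ_l)$. For a standard Gaussian vector $Z$, write $q(Q_j)=Z^\top Q_jZ-\operatorname{tr}Q_j$. The operator norm is $\|\cdot\|$.

**Proposition 1.** *Let $Q^0,Q^1$ be tuples of $J\le K$ symmetric matrices, let $g_1,\dots,g_J$ be vectors, and put $\kappa=1/(16\sqrt K)$. Suppose a symmetric matrix $G$ satisfies, for $i=0,1$,*
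$$\mathrm{Gr}(Q^i)\prec G,\qquad \|Q^i_u\|\le\kappa\sqrt{u^\top Gu}\quad\text{for all }u\in\mathbb R^J.\tag{1}$$
*Define $F^i_j=q(Q^i_j)+g_j^\top Z+\zeta^i_j$, where $\zeta^i\sim N\big(0,2(G-\mathrm{Gr}(Q^i))\big)$ is independent of $Z$. Then every bounded $1$-Lipschitz function $\psi$ satisfies*
$$|\mathbb E\psi(F^0)-\mathbb E\psi(F^1)|\le K^C\max_j\|Q_j^0-Q_j^1\|.$$

This bound is free of the dimension. The constant $\kappa$ is fixed, so the two vectors can be much closer to each other than either is to a Gaussian.

*Proof Sketch of Theorem 1*: The log-likelihood ratios are quadratic forms. We estimate their coefficient matrices in operator norm, and we estimate the Gram matrix of those matrices separately. Some linear combination of the forms may be dominated by a few directions, which would violate (1). We remove such directions and learn their effect outright, and a determinant argument shows that $K^C\log n$ directions suffice. On the remaining space we pick any matrices consistent with both estimates and supply the missing variance with independent noise. These matrices may be useless for classification. By Proposition 1, they nevertheless give the right law.

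The construction uses eigendecompositions, a search over $n^{O(K)}$ vectors, and one semidefinite program per cell.

In the ideal setting we apply Theorem 1 to the two cells of each group.

**Theorem 2.** *In the ideal setting there is an estimator such that, with probability at least $0.9$,*
$$\sup_{\alpha\ge0}\big|\widehat{\mathrm{FF}}(\alpha)-\mathrm{FF}(\alpha)\big|\le\varepsilon_n .$$
*Achieving error $c\,r_n$ is impossible.*

**Corollary 1.** *The total variation distance between two unknown Gaussians on $\mathbb R^d$ can be estimated to within $\varepsilon\le c$, with probability $0.9$, from $O\big(d\log^2(d/\varepsilon)/\varepsilon^2\big)$ samples. Every such estimator needs $\Omega(d/\varepsilon^2)$ samples.*

The lower bound in Corollary 1 is classical, and the upper bound is the new part.

## 4 Estimating FairFrontier in a Practical Setting

### 4.1 The Whole Curve

A single classifier must now serve all groups. The frontier thus depends on all $2k$ covariances jointly, and these need not be simultaneously diagonalizable. This is where we need Theorem 1 for more than two distributions.

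**Theorem 3.** *In the practical setting there is an estimator such that, with probability at least $0.9$,*
$$\mathrm{FF}(\alpha)-\varepsilon_n\le\widehat{\mathrm{FF}}(\alpha)\le\mathrm{FF}(\alpha+\varepsilon_n)+\varepsilon_n\qquad\text{for all }\alpha\ge0.\tag{2}$$
*In particular, $|\widehat{\mathrm{FF}}(\alpha)-\mathrm{FF}(\alpha)|\le2\varepsilon_n/\alpha$ for $0<\alpha\le1$. Achieving (2) with $c\,r_n$ in place of $\varepsilon_n$ is impossible.*

The proof estimates the whole set $\mathcal R$ in Hausdorff distance. The same estimate therefore serves demographic parity, equal opportunity, and every other criterion that is a Lipschitz function of the rates.

### 4.2 The Sharp Decline in Accuracy

Theorem 3 determines the height of the curve whenever $\alpha\gg\varepsilon_n$. This restriction is necessary, up to the logarithm.

**Theorem 4.** *In the practical setting, for every $0\le\alpha\le c\,r_n$, estimating $\mathrm{FF}(\alpha)$ to within $c$ is impossible.*

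*Proof Sketch*: In the first model, the classes are slightly less separated in one group. The disparity is small, but removing it costs a constant amount of accuracy. The second model adds a weak covariance spike in an unknown direction. A blind classifier can use the spike to remove the disparity cheaply, but the sample cannot detect it.

## 5 Beyond Estimation: Reaching FairFrontier

### 5.1 Showing That a Better Classifier Exists

For a classifier $f$ chosen independently of the sample, define its *improvability*
$$M(f)=\max_{f'}\ \min\big\{Acc(f')-Acc(f),\ F_U(f)-F_U(f')\big\}.$$
It is positive exactly when some classifier is both more accurate and less unfair than $f$.

**Theorem 5.** *In either setting, $M(f)$ can be estimated to within $\varepsilon_n$ with probability at least $0.9$. For $f_0(x)=\mathbf 1\{x_1>0\}$, distinguishing $M(f_0)=0$ from $M(f_0)\ge c\,r_n$ is impossible.*

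### 5.2 Producing a Better Classifier

Fitting each Gaussian gives total variation error $O(d/\sqrt n)$ (see Ashtiani et al., 2020), so plug-in classifiers approach the frontier at that rate. No learner does better, even if it ignores fairness.

**Theorem 6.** *Consider any learner in either setting, and let $\hat f$ be its output.*

*(a) There is a model with $\mathrm{FF}(0)=\mathrm{FF}(1)$ in which $\mathbb E\,Acc(\hat f)\le\mathrm{FF}(0)-c\min\{1,d/\sqrt n\}$.*

*(b) Let $d\to\infty$ and $n=o(d^2)$. There are models in which $Acc(f_0)<0.68$, $F_U(f_0)>0.34$ and $\mathrm{FF}(0)\ge0.99$, but $\mathbb E\,Acc(\hat f)\le Acc(f_0)+o(1)$.*

*Proof Sketch*: We hide the label in a random regression matrix with about $d^2/4$ entries. The sample carries too little information about this matrix to correlate a classifier with it.

## 6 Numerical Examples

The values below are computed from closed forms.

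### 6.1 Example 1. Neither Norm Determines the Frontier

**Setting:** The groups are identical, the weights are equal, and $X\mid Y=0\sim N(0,I)$. For $X\mid Y=1$ we compare $N(0,I)$, $N(0,(1+3/\sqrt d)I)$ and $N(0,I+3e_1e_1^\top)$.

The three frontiers are flat. As $d\to\infty$, their heights are $0.5$, $\Phi(3/\sqrt8)\approx0.856$ and approximately $0.661$. The first two covariances are close in operator norm. The last two have the same Frobenius distance from $I$. Our estimator combines both kinds of information.

### 6.2 Example 2. An Alternative That Cannot Be Found

**Setting:** We use the model of Theorem 6(b). The first coordinate is $N(\pm1,1)$ in one group and is uninformative in the other. Hidden correlations predict the label in both groups.

The rule $f_0$ has accuracy $0.671$ and unfairness $0.341$. When $d\log^2d\ll n\ll d^2$, no training method improves noticeably on this accuracy, averaged over the hidden correlations. From the same sample, our estimator correctly reports that accuracy above $0.98$ is available at negligible unfairness. A failed search for a better model is therefore not evidence that none exists.

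## 7 Related Work

**Frontier-centered Approaches.** Hardt et al. (2016), Menon and Williamson (2018), Wilms and Heitz (2026) and Xu (2026) characterize population trade-offs. Wang et al. (2023) describe the frontier through Blackwell's comparison of experiments, a viewpoint we adopt, and approximate it from an estimated posterior. Liu and Molinari (2024) give inference that relies on consistently learned regression functions, and Liu et al. (2026) treat selective labels. Auerbach et al. (2024) test improvability by training a candidate and evaluating it. Sharma et al. (2026) estimate the frontier using soft labels. Woodworth et al. (2017) and Hou and Zhang (2024) give rates for learning fair classifiers, and the latter identify the $1/\alpha$ sensitivity of the blind problem.

**Estimation without Learning.** The closest precedents are Kong and Valiant (2018) and Kong et al. (2020). They estimate the performance of the best linear predictor or policy from fewer samples than learning requires, under conditions on the feature covariance.

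For the total variation distance between unknown Gaussians, the best earlier additive-error bound we know is $O(d^2/\varepsilon^2)$, obtained by learning (Bhattacharyya et al., 2020). A Frobenius norm determines this distance up to constant factors when the means agree (Devroye et al., 2018). Estimates of that norm underlie covariance tests (Li and Chen, 2012; Cai and Ma, 2013), and our Gram estimate is of the same type.

Our removal of dominant directions follows the idea of regularity lemmas for quadratic forms (De et al., 2014), adapted to use only operator-norm information. Proposition 1 uses Gaussian interpolation and Malliavin integration by parts (Nourdin and Peccati, 2012). Negative moments of the Malliavin matrix play a related role in Herry et al. (2024). To our knowledge, the operator-norm comparison in Proposition 1 and the rate in Theorem 1 are new.

## 8 Conclusions and Future Work

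For Gaussian features and a fixed number of groups, measuring the FairFrontier takes about $d/\varepsilon^2$ examples, while reaching it takes about $d^2/\varepsilon^2$. Between these sample sizes, one can tell whether an observed trade-off is inherent in the distribution without being able to remove it.

A factor of $\log n$ separates our upper and lower bounds, and we have not optimized the power of $k$. The Gaussian assumption is used in an essential way. Under constant contamination, even covariance testing needs $\Omega(d^2)$ samples (Diakonikolas and Kane, 2021). It remains open which other families of distributions allow a polynomial gap between measuring the frontier and reaching it.

## A Appendix

### A.1 Conventions and Standard Facts

We write $x\lesssim y$ for $x\le K^Cy$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$. The $i$th largest singular value is $s_i(\cdot)$, taken to be zero when $i$ exceeds the dimension.

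**(F1)** The sample mean and covariance of $n\ge C(d+t)$ draws from $N(0,I_d)$ satisfy $|\hat\mu|,\|\hat\Sigma-I\|\le C\sqrt{(d+t)/n}$ with probability at least $1-e^{-t}$ (Vershynin, 2018).

**(F2)** Let $W$ be a $d\times d$ Wishart matrix with identity scale and $N>d+3$ degrees of freedom. Then $H=(N-d-1)W^{-1}$ has mean $I$, and for symmetric $B$ (von Rosen, 1988),
$$\operatorname{Var}\langle B,H\rangle=\frac{2(\operatorname{tr}B)^2+2(N-d-1)\|B\|_F^2}{(N-d)(N-d-3)}.$$

**(F3)** Let $p,p'$ be the densities of $N(\mu,\Sigma)$ and $N(\mu',\Sigma')$, and let $\lambda_i$ be the eigenvalues of $\Sigma\Sigma'^{-1}$. Their affinity is
$$\int\sqrt{pp'}=\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}\exp\Big(-\tfrac14(\mu-\mu')^\top(\Sigma+\Sigma')^{-1}(\mu-\mu')\Big).$$

**(F4)** Let $P$ be a polynomial of degree at most two in standard Gaussian variables. By hypercontractivity, the $L^p$ norms of $P$ and $|\nabla P|$ are at most $C_p\|P\|_{L^2}$, in every dimension (Nourdin and Peccati, 2012).

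**(F5)** Suppose that for each fixed $f$, the variable $h(B,f)$ is $\sigma$-sub-Gaussian with mean $\bar h(f)$. Then $\mathbb E[h(B,\hat f)-\bar h(\hat f)]\le\sqrt{2\sigma^2I(B;\hat f)}$, where $I$ is mutual information (Xu and Raginsky, 2017).

### A.2 Proof of Proposition 1

By mollifying, we may assume that $\psi$ is smooth with bounded derivatives and $|\partial_j\psi|\le1$. Put $R=Q^1-Q^0$, $\xi=\max_j\|R_j\|$ and $Q^s=Q^0+sR$. Both conditions in (1) are convex, so they hold for all $s\in[0,1]$. Define $F^s$ accordingly.

**Step 1: Interpolation.** Gaussian integration by parts gives $\mathbb E[H(Z)q(R_j)]=\mathbb E[(R_jZ)^\top\nabla H(Z)]$. The covariance of $\zeta^s$ has derivative $-2\langle R_j,Q_l^s\rangle-2\langle Q^s_j,R_l\rangle$ in entry $(j,l)$. Therefore
$$\frac d{ds}\mathbb E\psi(F^s)=\sum_{j,l}\mathbb E\big[\partial_{jl}\psi(F^s)\,\tau_{jl}\big],\qquad \tau_{jl}=(R_jZ)^\top(2Q^s_lZ+g_l)-2\langle R_j,Q_l^s\rangle .$$
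Fix $s$ and $j$, drop them from the notation, and put $h=\partial_j\psi$. It suffices to prove
$$\big|\mathbb E[\nabla h(F)^\top\tau]\big|\lesssim\xi\qquad\text{whenever }|h|\le1.\tag{3}$$

Under an invertible linear change of the coordinates of $F$, the vector $\tau$ transforms in the same way as $F$. Both (1) and the claim (3) are preserved. We may thus assume $\operatorname{Cov}F=I$. Each $\tau_l$ has mean zero, and
$$\mathbb E\tau_l^2\le8\|RQ_l\|_F^2+|Rg_l|^2\le4\xi^2\big(2\|Q_l\|_F^2+|g_l|^2\big)\le4\xi^2.\tag{4}$$

Write $\zeta$ as a linear function of additional standard Gaussian variables. Let $\bar Z$ collect these together with $Z$. Gradients of random variables are now taken in $\bar Z$. Define $\Gamma_{ll'}=\nabla F_l^\top\nabla F_{l'}$. Since $\Gamma\succeq\operatorname{Cov}\zeta\succ0$, its inverse is smooth and bounded.

**Step 2: A bound on $\Gamma^{-1}$.** We show that $\mathbb E\|\Gamma^{-1}\|^4\lesssim1$. Fix a unit vector $u$. Let $\lambda_i$ be the eigenvalues of $Q_u$, and put
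$$g_u=\sum_l u_lg_l,\qquad v=\operatorname{Var}(u^\top\zeta),\qquad \sigma^2=2u^\top Gu=2\sum_i\lambda_i^2+v.$$
Then $\sigma^2+|g_u|^2=1$, $|\lambda_i|\le\kappa\sigma$, and $u^\top\Gamma u=|2Q_uZ+g_u|^2+v$.

Put $\beta=1/(8\kappa^2)=32K$, and for $t>0$ put $x=t\sigma^2/\beta$. Note that $8t\lambda_i^2\le x$. The Laplace transform of a squared Gaussian gives
$$-\log\mathbb Ee^{-tu^\top\Gamma u}\ge\frac12\sum_i\log(1+8t\lambda_i^2)+tv+\frac{t(1-\sigma^2)}{1+x}.$$
By concavity, $\log(1+8t\lambda_i^2)\ge(8t\lambda_i^2/x)\log(1+x)$. Also $tv\ge(tv/x)\log(1+x)$. So the first two terms sum to at least $\beta\log(1+x)$. By $y\ge\log(1+y)$, the third term is at least $\beta\log\frac{1+t/\beta}{1+x}$. Hence
$$\mathbb Ee^{-tu^\top\Gamma u}\le(1+t/\beta)^{-\beta}.$$
Take $p=16K$ and integrate against $t^{p-1}/(p-1)!$. This gives
$$\mathbb E(u^\top\Gamma u)^{-p}\le\frac{\beta^p}{(\beta-1)\cdots(\beta-p)}\le2^p.\tag{5}$$

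Let $\gamma_-$ and $\gamma_+$ be the extreme eigenvalues of $\Gamma$, and put $\theta=\sqrt{\gamma_-/\gamma_+}$. Unit vectors within distance $\theta$ of a bottom eigenvector satisfy $u^\top\Gamma u\le4\gamma_-$. They occupy at least a fraction $(\theta/3)^J$ of the sphere, because $(3/\theta)^J$ such caps cover it. The spherical average $\mathcal I$ of $(u^\top\Gamma u)^{-J}$ is therefore at least $(144\gamma_-\gamma_+)^{-J/2}$. That is,
$$\|\Gamma^{-1}\|\le144\,\gamma_+\mathcal I^{2/J}.$$
Jensen's inequality and (5) give $\mathbb E\mathcal I^{16/J}\le2^{16}$. By (F4), $\mathbb E\gamma_+^8\le\mathbb E(\operatorname{tr}\Gamma)^8\lesssim1$. Cauchy–Schwarz proves the claim.

**Step 3: A second integration by parts.** Let $b=\Gamma^{-1}\tau$ and $w=\sum_lb_l\nabla F_l$. Then $w^\top\nabla(h\circ F)=\nabla h(F)^\top\tau$. With $\delta(w)=\bar Z^\top w-\operatorname{div}w$, it follows that
$$\mathbb E[\nabla h(F)^\top\tau]=\mathbb E[h(F)\,\delta(w)].$$
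Write $D_l=\nabla F_l^\top\nabla$. The product rule gives
$$\delta(w)=\sum_lb_l\,\delta(\nabla F_l)-\sum_l(D_lb)_l,\qquad D_lb=\Gamma^{-1}D_l\tau-\Gamma^{-1}(D_l\Gamma)\Gamma^{-1}\tau .$$

By (4) and (F4), the entries of $\tau$ and $D_l\tau$ have $L^4$ norm at most $C\xi$. The entries of $D_l\Gamma$, and the variables $\delta(\nabla F_l)=F_l+q(Q_l)$, have $L^4$ norm at most $C$. Thus
$$|\delta(w)|\le\big(\|\Gamma^{-1}\|+\|\Gamma^{-1}\|^2\big)U\qquad\text{with }\|U\|_{L^2}\lesssim\xi.$$
Step 2 and Cauchy–Schwarz give $\mathbb E|\delta(w)|\lesssim\xi$, which proves (3). ∎

### A.3 Proof of Theorem 1

Put $L=\log n$ and $\eta=K^{C_0}\sqrt{d/n}$, where $C_0,C_1,\dots$ are large absolute constants. The theorem is trivial if its bound exceeds $2$. We may therefore assume that $n\ge100d$ and that every quantity below that is $\lesssim\eta L$ is at most a small constant.

Split each sample into three batches of size $\lfloor n/3\rfloor$. The first batch gives pilot estimates $\hat P_j=N(\hat\mu_j,\hat\Sigma_j)$. By (F1), with probability at least $1-1/(40K)$,
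$$\|\Sigma_j^{-1/2}\hat\Sigma_j\Sigma_j^{-1/2}-I\|\le\eta,\qquad|\Sigma_j^{-1/2}(\hat\mu_j-\mu_j)|\le\eta\qquad\text{for all }j.\tag{6}$$
We condition on such a first batch.

Each $\nu_j$ is estimated separately. Label the current target $0$. Change coordinates affinely so that $\hat P_0=N(0,I)$, which does not affect $\nu_0$. Put $\Omega_j=\Sigma_j^{-1}$ and $\hat\Omega_j=\hat\Sigma_j^{-1}$. By (6), $(1-\eta)\hat\Omega_j\preceq\Omega_j\preceq(1+\eta)\hat\Omega_j$.

By Kantorovich duality, it suffices to approximate $\mathbb E_{P_0}\psi(\pi(X))$ uniformly over $1$-Lipschitz $\psi$ with $|\psi|\le1$. We use two perturbation bounds for this expectation.

- **Deletion.** Suppose that each $p_j$ with $j\ne0$ is replaced by zero on a set $E_j$ when $\pi$ is computed. The expectation changes by at most $2\sum_j\int_{E_j}\sqrt{p_0p_j}$. Indeed, $\pi$ moves by twice the deleted mass, and $p_0\pi_j\le\sqrt{p_0p_j}$.
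- **Replacement.** Replacing all $P_j$ by other distributions $P'_j$ changes the expectation by at most $3\sum_j\int|p_j-p'_j|$. This follows from $\|\pi-\pi'\|_1\le2\sum_j|p_j-p'_j|/\sum_jp_j$.

**Step 1: Extreme eigenvalues.** Discard $j$ if $\hat\Omega_j$ has more than $C_1L$ eigenvalues outside $[1/2,2]$. In that case, Courant–Fischer shows that $\Sigma_0\Omega_j$ has more than $C_1L$ eigenvalues outside $[2/3,3/2]$. By (F3), $\int\sqrt{p_0p_j}\le1/n$. Deleting these indices costs at most $2K/n$.

Let $S$ be the set of remaining indices other than $0$. Let $V$ be spanned by the eigenvectors of the matrices $\hat\Omega_j$, $j\in S$, whose eigenvalues lie outside $[1/2,2]$.

For this $V$ or any larger one, let $\Lambda_j$ and $\hat\Lambda_j$ be the compressions of $\Omega_j$ and $\hat\Omega_j$ to $V^\perp$. Define
$$Q_j=\tfrac12(\Lambda_0-\Lambda_j),\qquad\hat Q_j=\tfrac12(I-\hat\Lambda_j)\qquad(j\in S).$$
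The spectrum of $\hat\Lambda_j$ lies in $[1/2,2]$, so that of $\hat Q_j$ lies in $[-1/2,1/4]$. Moreover,
$$\|\Lambda_0-I\|\le\eta,\qquad\|\Lambda_j-\hat\Lambda_j\|\le2\eta,\qquad\|Q_j-\hat Q_j\|\le2\eta.\tag{7}$$

**Step 2: Dominant directions.** Put $\rho=4096K^3$, and fix an $\eta$-net of the unit sphere of $(\mathbb R^S,\|\cdot\|_1)$. While some $u$ in the net satisfies
$$2K\big(s_{\rho+1}(\hat Q_u)+\eta\big)<\|\hat Q_u\|+\eta,$$
add to $V$ the $\rho$ eigenvectors of $\hat Q_u$ with largest absolute eigenvalues (all of them, if there are fewer), and recompute the compressions.

To bound the number of iterations, consider the norm $\mathcal N(u)=\|\hat Q_u\|+\eta\|u\|_1$. Let $\Delta$ be the largest absolute determinant of $|S|$ vectors in its unit ball. Since $\eta\|u\|_1\le\mathcal N(u)\le\|u\|_1$, we have $1\le\Delta\le\eta^{-K}$.

An iteration never increases $\mathcal N$, and it divides $\mathcal N(u)$ by at least $2K$ for the chosen $u$. Rescale this $u$ to have old norm one, and expand it in a basis attaining the old $\Delta$. Some coefficient has absolute value at least $1/K$. Replacing that basis vector by $2Ku$ shows that $\Delta$ at least doubles.

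There are thus at most $K\log_2(1/\eta)$ iterations, and $r=\dim V\lesssim L$. At termination, approximation by the net gives
$$\|\hat Q_u\|\le2K\big(s_{\rho+1}(\hat Q_u)+2\eta\|u\|_1\big)\qquad\text{for all }u.\tag{8}$$
The subspace $V$ is now fixed, and it depends only on the first batch.

**Step 3: The Gram matrix.** From each batch $b=2,3$, form the unbiased estimates of the $\Omega_j$ given by (F2). Compress them to obtain unbiased estimates $Q_j^{(b)}=Q_j+E_j^{(b)}$.

For symmetric $B$ supported on $V^\perp$ and $j\in S\cup\{0\}$, we have $\|\Omega_j^{1/2}B\Omega_j^{1/2}\|_F^2=\operatorname{tr}(B\Lambda_jB\Lambda_j)\le9\|B\|_F^2$. A squared trace is at most $d$ times the squared Frobenius norm, so (F2) yields
$$\operatorname{Var}\langle B,E_j^{(b)}\rangle\le C\|B\|_F^2/n.\tag{9}$$

Let $\hat G$ be the symmetric part of the matrix with entries $\langle Q_j^{(2)},Q_l^{(3)}\rangle$. For the analysis, let $\bar E_j$ be the orthogonal projection of $(E_j^{(2)}+E_j^{(3)})/2$ onto the span of the $Q_l$, and put $Q_j^*=Q_j+\bar E_j$. The terms linear in the errors cancel, leaving
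$$\big(\hat G-\mathrm{Gr}(Q^*)\big)_{jl}=\tfrac12\langle E_j^{(2)},E_l^{(3)}\rangle+\tfrac12\langle E_l^{(2)},E_j^{(3)}\rangle-\langle\bar E_j,\bar E_l\rangle .$$

By (9) and the independence of the batches,
$$\mathbb E\|\bar E_j\|_F^2\le CK/n,\qquad\mathbb E\langle E_j^{(2)},E_l^{(3)}\rangle^2\le Cd^2/n^2.$$
Put $\xi=K^{C_2}\eta\ge2\eta$. By Markov's inequality, with probability at least $1-1/(40K^2)$,
$$\max_j\|Q_j^*-Q_j\|_F\le\xi,\qquad\|\hat G-\mathrm{Gr}(Q^*)\|\le\xi^2.\tag{10}$$
Assume this event from now on.

**Step 4: A consistent tuple.** Call a tuple $B$ of symmetric matrices on $V^\perp$ *feasible* if
$$\max_j\|B_j-\hat Q_j\|\le2\xi,\qquad\mathrm{Gr}(B)\preceq\hat G+\xi^2I .$$
These are semidefinite constraints. By (7) and (10), $Q^*$ is feasible. The estimator picks any feasible tuple $Q'$.

Put $\omega=257K^2\xi$ and $G=\hat G+\omega^2I$. Every feasible $B$ satisfies
$$u^\top Gu\ge\|B_u\|_F^2+(256K^2\xi)^2|u|^2.$$
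By (8) and Weyl's inequality,
$$\|B_u\|\le2Ks_{\rho+1}(B_u)+8K\xi\|u\|_1\le\frac{2K}{\sqrt\rho}\|B_u\|_F+8K^{3/2}\xi|u|\le\kappa\sqrt{u^\top Gu}.$$
So both $Q^*$ and $Q'$ satisfy (1). Also, (10) gives
$$0\preceq G-\mathrm{Gr}(Q^*)\preceq2\omega^2I,\qquad\big|\sqrt{G_{jj}}-\|Q_j\|_F\big|\le3\omega.\tag{11}$$

**Step 5: The estimator.** Write $x=(t,x')\in V\oplus V^\perp$. Under $\hat P_j$, let $\hat p_j(t)$ be the marginal density of $t$, and let $m_j(t)$ be the conditional mean of $x'$. In particular, $m_0=0$.

Independently draw $T\sim N(0,I_V)$, $Z\sim N(0,I_{V^\perp})$ and $\zeta\sim N\big(0,2(G-\mathrm{Gr}(Q'))\big)$. Write $m_j=m_j(T)$. Call $j\in S$ *active* if $G_{jj}\le C_3L$ and $|m_j|^2\le C_3L$.

Let $\chi(x)=x+x^2+\frac12\log(1-2x)$. For active $j$, set
$$\hat\ell_j=\log\frac{\hat p_j(T)}{\hat p_0(T)}-\tfrac12m_j^\top\hat\Lambda_jm_j-G_{jj}+\operatorname{tr}\chi(Q'_j)+m_j^\top\hat\Lambda_jZ+q(Q'_j)+\zeta_j.\tag{12}$$
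Set $\hat\ell_0=0$, and set $\hat\ell_j=-\infty$ for all other $j$. The estimate $\hat\nu_0$ is the law of $\big(e^{\hat\ell_j}/\sum_le^{\hat\ell_l}\big)_j$.

**Step 6: The directions in $V$ are learned.** For $j\in S\cup\{0\}$, define $P_j^\circ$ to have marginal $\hat p_j$ on $V$ and conditional law $N(m_j(t),\Lambda_j^{-1})$. Here $\Lambda_j^{-1}$ is the true conditional covariance under $P_j$. We claim that
$$\mathrm{KL}(P_j\|P_j^\circ)\le C(r+1)\eta^2.$$

The construction and (6) are unaffected by invertible affine maps in which the new $t$ depends only on the old $t$. For this calculation we may therefore take $P_j=N(0,I)$. By (6), the marginals have divergence at most $C(r+1)\eta^2$. In block notation,
$$m_j(t)=\hat\mu_2+\hat\Sigma_{21}\hat\Sigma_{11}^{-1}(t-\hat\mu_1).$$
The matrix here has rank at most $r$ and norm at most $2\eta$. The conditional divergence is thus $\frac12\mathbb E_{P_j}|m_j(t)|^2\le C(r+1)\eta^2$, which proves the claim.

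By Pinsker's inequality, replacing all $P_j$ by $P_j^\circ$ costs $\lesssim\eta\sqrt L$.

**Step 7: Inactive indices are negligible.** All $\Lambda_j$ have spectrum in $[1/3,3]$. By (F3), the conditional laws of $P_0^\circ$ and $P_j^\circ$ given $t$ have affinity at most $\exp\big(-c\|Q_j\|_F^2-c|m_j(t)|^2\big)$. By (11), this is at most $1/n$ whenever $j$ is inactive. The marginals have affinity at most one. Deleting the inactive indices therefore costs at most $2K/n$.

**Step 8: Active indices.** Condition on $T$. Under $P_0^\circ$ we can write $x'=\Lambda_0^{-1/2}Z$. Put $\tilde Q_j=\Lambda_0^{-1/2}Q_j\Lambda_0^{-1/2}$. Expanding the Gaussian densities shows that $\ell_j=\log(p_j^\circ/p_0^\circ)$ equals
$$\log\frac{\hat p_j(T)}{\hat p_0(T)}-\tfrac12m_j^\top\Lambda_jm_j-\|\tilde Q_j\|_F^2+\operatorname{tr}\chi(\tilde Q_j)+m_j^\top\Lambda_j\Lambda_0^{-1/2}Z+q(\tilde Q_j).$$

Let $\ell_j^*$ be (12) with its last two terms replaced by $q(Q_j^*)+\zeta_j^*$, where $\zeta^*\sim N\big(0,2(G-\mathrm{Gr}(Q^*))\big)$ is independent. For active $j$, the quantities $|m_j|$, $\|Q_j\|_F$, $\|\tilde Q_j\|_F$ and $\|Q'_j\|_F$ are $O(\sqrt L)$. We compare $\ell_j$ with $\ell_j^*$ term by term.

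- By (7), the terms containing $m_j$ differ by $O(\eta L)$ in $L^1$.
- By (7) and (10), $\|\tilde Q_j-Q_j^*\|_F\lesssim\eta\sqrt L$. With (11), this gives $\mathbb E|q(\tilde Q_j)-q(Q_j^*)-\zeta_j^*|\lesssim\eta\sqrt L$ and $\big|\|\tilde Q_j\|_F^2-G_{jj}\big|\lesssim\eta L$.
- Both $\tilde Q_j$ and $Q'_j$ are within $\lesssim\eta$ of $\hat Q_j$ in operator norm, so their spectra lie in $[-1,1/3]$. On this interval, $|\chi'(x)|=4x^2/(1-2x)\le12x^2$. Differentiating the trace along the segment between them gives
$$|\operatorname{tr}\chi(\tilde Q_j)-\operatorname{tr}\chi(Q'_j)|\le12\|\tilde Q_j-Q'_j\|\max\{\|\tilde Q_j\|_F^2,\|Q'_j\|_F^2\}\lesssim\eta L.$$

Hence $\mathbb E|\ell_j-\ell_j^*|\lesssim\eta L$. The posterior is a Lipschitz function of the log-likelihood ratios, so replacing $\ell$ by $\ell^*$ costs $\lesssim\eta L$.

Finally, $\ell^*$ and $\hat\ell$ have the same constant terms and the same linear terms in $Z$. The active parts of $Q^*$ and $Q'$ satisfy (1) and differ by at most $4\xi$ in operator norm. By Proposition 1, replacing $\ell^*$ by $\hat\ell$ costs $\lesssim\eta$.

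Adding all the costs gives $W_1(\hat\nu_0,\nu_0)\lesssim\eta L$. A union bound over (6) and the at most $K$ instances of (10) completes the proof. ∎

### A.4 Upper Bounds in Theorems 2, 3 and 5 and Corollary 1

Take $K=2k$. In the practical setting, the support function of $\mathcal R$ is
$$v\mapsto\int\Big(\sum_jv_jp_j\Big)_+=\sum_j\int(v^\top\pi)_+\,d\nu_j .$$
Define the compact convex set
$$\hat{\mathcal R}=\Big\{\sum_j\int\pi\,g(\pi)\,d\hat\nu_j\ :\ 0\le g\le1\Big\}.$$
Its support function is the same expression with $\hat\nu_j$ in place of $\nu_j$. For $\|v\|_1\le1$ the integrand is $1$-Lipschitz. By Theorem 1, the $\ell_\infty$ Hausdorff distance between $\mathcal R$ and $\hat{\mathcal R}$ is at most a known number $e\lesssim\sqrt{d/n}\log n$.

In the ideal setting, $\mathcal R$ is the product of $k$ two-cell regions. Estimating each factor gives the same bound, with total failure probability at most $1/40$.

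In either setting, put
$$\widehat{\mathrm{FF}}(\alpha)=\max\{Acc(z):z\in\hat{\mathcal R},\ F_U(z)\le\alpha+2e\}.$$
In $\ell_\infty$, $Acc$ is $1$-Lipschitz and $F_U$ is $2$-Lipschitz. Therefore
$$\mathrm{FF}(\alpha)-e\le\widehat{\mathrm{FF}}(\alpha)\le\mathrm{FF}(\alpha+4e)+e.\tag{13}$$
This proves (2). Mixing a classifier with a constant one shows that $\mathrm{FF}(\alpha+t)\le\mathrm{FF}(\alpha)+t/\alpha$, which gives the pointwise bound in Theorem 3.

For Theorem 2 we use post-processing, as in Hardt et al. (2016) and Woodworth et al. (2017). Take an ideal classifier $f$ with unfairness $\alpha+t$. The intervals $I_y=[\min_az_{ay},\max_az_{ay}]$ have length at most $2(\alpha+t)$. Choose $z_y^*\in I_y$ to minimize $|z_1^*-z_0^*|$. Every group can attain the pair $z^*$:

- If $z_0^*=z_1^*$, use a constant classifier.
- Otherwise, both values lie between $z_{a0}$ and $z_{a1}$, in the same order. Use $\lambda f+z_0^*-\lambda z_{a0}$ with $\lambda=(z_1^*-z_0^*)/(z_{a1}-z_{a0})$. This function takes values in $[0,1]$.

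Mix this fair classifier into $f$ with weight $t/(\alpha+t)$. The unfairness becomes $\alpha$, and each rate moves by at most $2t$. Thus $\mathrm{FF}(\alpha+t)\le\mathrm{FF}(\alpha)+2t$, and (13) gives uniform error at most $9e$.

For Theorem 5, Hoeffding's inequality estimates all rates of $f$ to within $e$ with probability at least $0.95$. Evaluating $M$ with these rates and $\hat{\mathcal R}$ has error at most $4e$.

For Corollary 1, the total variation distance is the maximum of $z_1-z_0$ over the two-cell region. ∎

### A.5 Lower Bounds in Theorems 2–5 and Corollary 1

We use the standard second-moment bound for a covariance spike (see Cai and Ma, 2013).

**Lemma 1.** *Let $v$ be uniform on $\{\pm p^{-1/2}\}^p$, placed in $p$ fixed coordinates. Consider $2n$ independent Gaussian observations with fixed means. Under the null, their covariances are $I$. Under the alternative, they are $I+\theta_ivv^\top$, where $|\theta_i|\le\theta:=\min\{1/2,\sqrt{p/(40n)}\}$. The two laws of the data have total variation distance less than $1/8$.*

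*Proof.* Let $v'$ be an independent copy of $v$. A Gaussian integral gives
$$1+\chi^2=\mathbb E\prod_i\big(1-\theta_i^2(v^\top v')^2\big)^{-1/2}\le\mathbb Ee^{2n\theta^2(v^\top v')^2}\le(1-4n\theta^2/p)^{-1/2}<1.06 .$$
The second inequality holds because $v^\top v'$ is sub-Gaussian with variance proxy $1/p$. Total variation is at most $\frac12\sqrt{\chi^2}$. ∎

Any task that would distinguish these two hypotheses is therefore impossible. Since $N(0,I+\theta vv^\top)$ has total variation distance at least $c\theta$ from $N(0,I)$, taking $p=d$ gives the lower bound in Corollary 1.

Below, $v$ lies in the last $p=d-2$ coordinates, so $\theta\ge c\,r_n$. The groups are labeled $0$ and $1$. Let $m_*$ be the median of $|N(0,1)|$.

**Theorems 2, 3 and 5.** In the null model, cell $(0,y)$ is $N((2y-1)e_1,I)$, and both cells of group $1$ are $N(De_2,I)$. The rule $f_0$ maximizes accuracy in both settings, so $M(f_0)=0$ and $\mathrm{FF}(1)=Acc(f_0)$.

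In the alternative, give cell $(1,1)$ the covariance $I+\theta vv^\top$. The rates of $f_0$ do not change. Consider the blind rule that equals $f_0$ when $x_2\le D/2$ and equals $\mathbf 1\{|v^\top x|>m_*\}$ otherwise. As $D\to\infty$, its rates tend to those of $f_0$, except that the true positive rate of group $1$ rises by an amount in $[c\theta,0.1]$.

For large $D$, both $M(f_0)$ and $\mathrm{FF}(1)-Acc(f_0)$ are thus at least a constant times $\theta$. Lemma 1 gives all three lower bounds. ∎

**Theorem 4.** Let $t=c_1\theta$ for a small absolute constant $c_1$. In the null model, cell $(a,y)$ is $N\big((2y-1)(1-at)e_1,I\big)$.

**Step 1: The null frontier declines sharply.** After averaging out the other coordinates, we may assume that $f$ depends only on $x=x_1$. Suppose $Acc(f)\ge\Phi(1)-\epsilon$. Group $1$ has accuracy at most $\Phi(1)$, so group $0$ has accuracy at least $\Phi(1)-2\epsilon$. This means
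$$\int|f-f_0|\,W\le4\epsilon,\qquad W(x)=|\phi(x-1)-\phi(x+1)|.$$

The function $H(x)=\sup_{0\le s\le1}|\phi'(x-s)|$ is integrable, and $W>0$ almost everywhere. For every $R>0$,
$$\int|f-f_0|\,H\le4R\epsilon+\int_{\{H>RW\}}H .$$
Choose $R$, and then an absolute constant $\epsilon\in(0,1)$, so that the right side is at most $\phi(1)/2$. The gap between the true positive rates of $f$ is then at least
$$\Phi(1)-\Phi(1-t)-t\int|f-f_0|H\ \ge\ \phi(1)t/2.$$
Hence $F_U(f)\ge\phi(1)t/4>t/20$. It follows that $\mathrm{FF}(\alpha)\le\Phi(1)-\epsilon$ for all $\alpha\le t/20$.

**Step 2: An undetectable spike removes most of the decline.** Give cell $(1,y)$ the covariance $I+\theta_yvv^\top$. Put $b=\epsilon/4$. Use the rule $f_0$ when $|x_1|>b$, and use $\mathbf 1\{|v^\top x|>m_*\}$ otherwise.

Suppose a cell has its mean at distance $\mu$ on the correct side, and the second rule is correct with probability $s$. That cell is classified correctly with probability
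$$\Psi(\mu,s)=\Phi(\mu-b)+s\big(\Phi(\mu+b)-\Phi(\mu-b)\big).$$
Both cells of group $0$ have value $\Psi(1,1/2)$. The equation $\Psi(1-t,s)=\Psi(1,1/2)$ has a solution $s=1/2+O(t)$. For $Z\sim N(0,1)$, choose $\theta_0$ and $\theta_1$ so that
$$\Pr\big(\sqrt{1+\theta_1}\,|Z|>m_*\big)=s=\Pr\big(\sqrt{1+\theta_0}\,|Z|\le m_*\big).$$
Then $|\theta_y|=O(t)$, which is at most $\theta$ when $c_1$ is small.

The classifier is now exactly fair, so $\mathrm{FF}(0)\ge\Phi(1-b)\ge\Phi(1)-\epsilon/10$. For every $\alpha\le t/20$, the two frontiers differ by at least $0.9\epsilon$. Lemma 1 completes the proof. ∎

### A.6 Proof of Theorem 6

Put $m=\lfloor(d-2)/2\rfloor$. Let $B$ be an $m\times m$ matrix with independent $N(0,s^2/m^2)$ entries. The features consist of a pair $(x_1,x_2)$ whose law does not depend on $B$, and an independent pair
$$x'\sim N(0,I_m),\qquad x''\mid x'\sim N\big((2y-1)Bx',I_m\big).$$
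A leftover coordinate, if there is one, is standard noise. Given $B$, every cell is Gaussian. The rule $\mathbf 1\{x''^\top Bx'>0\}$ is exactly fair and has accuracy $a(B)=\mathbb E_{x'}\Phi(|Bx'|)$.

Let $a_0$ be the best accuracy available without $(x',x'')$. After averaging over $B$, this pair has the same law in every cell, because $B$ and $-B$ have the same law. Every fixed classifier therefore has average accuracy at most $a_0$.

Changing $B$ to $B'$ changes each cell by divergence $\frac12\|B-B'\|_F^2$. By Pinsker's inequality, the accuracy of a fixed classifier is $\frac12$-Lipschitz in $B$. By Gaussian concentration, it is $s/(2m)$-sub-Gaussian. Comparison with the model $B=0$ gives $I(B;\hat f)\le4n\cdot\frac12\mathbb E\|B\|_F^2=2ns^2$. Now (F5) yields
$$\mathbb E\,Acc(\hat f)\le a_0+s^2\sqrt n/m.\tag{14}$$
Over the randomness of both $B$ and $x'$, the variable $|Bx'|$ is distributed as $s\sqrt{UU'}/m$, where $U,U'$ are independent $\chi^2_m$ variables.

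**(a)** Make $(x_1,x_2)$ standard noise. Then $a_0=1/2$ and $\mathrm{FF}(0)=\mathrm{FF}(1)=a(B)$. Since $\Pr(U\ge m/4)\ge1/2$, for $s\le1$ we have
$$\mathbb E\,a(B)\ge\tfrac12+\tfrac14\big(\Phi(s/4)-\tfrac12\big)\ge\tfrac12+s/50.$$
Take $s=\min\{1,m/(100\sqrt n)\}$. By (14), the average gap between $a(B)$ and the learner's accuracy is at least $s/100$. Some $B$ has at least this gap.

**(b)** Give $(x_1,x_2)$ the null law used for Theorem 5. Then
$$a_0=Acc(f_0)=\tfrac12\big(\Phi(1)+\tfrac12\big)<0.68,\qquad F_U(f_0)=\Phi(1)-\tfrac12>0.34.$$
Take $s=3$. As $m\to\infty$, $a(B)$ tends in probability to $\Phi(3)>0.99$. When $n=o(d^2)$, the right side of (14) is $a_0+o(1)$. This bound persists after conditioning on the event $a(B)\ge0.99$, whose probability tends to one. Some $B$ in that event has the stated properties. ∎
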